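# The Exact Step-Size Threshold of SAGA: From the Golden Ratio to 1/L

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the largest step size with which SAGA converges on sums of $n$ convex $L$-smooth functions. For general convex sums, existing analyses stop at $1/(2L)$, a value that has been suggested to be tight. We show that the true threshold is $\tau/L$, where $\tau$ solves an explicit quadratic equation and decreases to the inverse golden ratio $(\sqrt5-1)/2$ as $n$ grows. The threshold is exact for every $n\ge2$, and a proximal term does not change it. We also find it for strongly convex sums with any integer condition number $\kappa$: it is unchanged for $\kappa\ge n$ and approaches $1/L$ when $n\gg\kappa$. Below the threshold, SAGA keeps its $O(1/k)$ rate and its $\widetilde O(n+\kappa)$ complexity. At and above it, convergence in expectation fails on a least-squares problem. The proof controls the correlation between the iterate and the stored gradients, which standard analyses discard.

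## 1 Introduction

SAGA [1] is a standard variance-reduced method for regularized empirical risk minimization. It stores one past gradient per data point and uses it as a control variate, which allows a constant step size $\gamma$. This step size is its only parameter. For gradient descent, the admissible range is classical: convergence holds on all $L$-smooth convex problems exactly when $\gamma L<2$. The corresponding range for SAGA has remained unknown. The original analysis uses $\gamma L=1/3$. Later work reaches $\gamma L<1/2$ [2, 4], and an arXiv version of [2] describes this bound as apparently tight.

The constant $1/2$ comes from one inequality. The variance of a step involves the difference between a fresh gradient and a stored one. Standard proofs bound its squared norm by twice the sum of the squared distances of these two vectors to the optimal gradient. Equality would require the two errors to be exactly opposite. They can indeed be negatively correlated, since a stored gradient keeps moving the iterate until it is replaced. The threshold is determined by how negative this correlation can be.

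Our contributions are as follows.

- We prove that proximal SAGA converges whenever $\gamma L<\tau$, where $\tau$ is the positive root of
$$\Big(1-\frac1{2n}\Big)\,\tau\,\Big(2-m+m\Big(1-\frac1n\Big)\tau\Big)=1,\qquad m=\max\Big(1,\frac{n\mu}{L}\Big).\tag{1}$$
Here $\mu\ge0$ is the strong convexity constant of the average loss. The usual rates hold throughout this range, from any initial table.
- We show that $\tau$ cannot be increased when $\kappa=L/\mu$ is at least $n$, including $\mu=0$, or when $\kappa$ is an integer.
- We show that the failure above the inverse golden ratio is not confined to rare events. For large $n$, the error grows by a power of $n$ with probability close to one.

Table 1 summarizes these results. Section 2 discusses related work and Section 3 gives the setting. Sections 4 and 5 state the upper and lower bounds, which are proved in the appendix.

**Table 1.** Values of $\gamma L$ for which SAGA with uniform sampling is proved to converge.

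| Analysis | Setting | $\gamma L$ | Matching lower bound |
|---|---|---|---|
| [1] | convex | $1/3$ | no |
| [2, 4] | convex | $<1/2$ | no |
| [3] | strongly convex | $<1/(1+\sqrt{1-1/\kappa})$, about $1/2$ for large $\kappa$ | no |
| Theorem 4.3 | convex, or $\kappa\ge n$ | $<\tau$, where $\tau>0.618$ | yes |
| Theorem 4.3 | $\kappa<n$ | $<\tau$, where $\tau\to1$ as $n/\kappa\to\infty$ | for integer $\kappa$ |

**Notations.** Norms are Euclidean, and $h^*$ is the convex conjugate of $h$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Throughout, $n\ge2$ and
$$p=1/n,\qquad \beta=1-p,\qquad q=1-p/2=(1+\beta)/2.$$

## 2 Related Work

**Step sizes for SAGA.** Defazio, Bach and Lacoste-Julien [1] analyze the step size $1/(3L)$, and also $1/(2(\mu n+L))$ for strongly convex components. Morin and Giselsson [2] obtain $\gamma<1/(2L)$, both for gradients and for general cocoercive operators. Their analysis of strongly convex composite problems [3] reduces, under uniform sampling, to the condition in Table 1. That condition does not improve as $n$ grows. The recent analysis of Lei, Wang and Yuan [4] also requires $\gamma<1/(2L)$. Semidefinite programs that search for Lyapunov functions of such methods are developed in [5, 6].

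**Correlations of control variates.** The Lyapunov function of Schmidt, Le Roux and Bach [7] for SAG has cross terms between the iterate and the table. It also evaluates the objective at the iterate shifted by a multiple of the table sum, and we use a shifted point of this kind. For federated linear stochastic approximation, Mangold et al. [8] track the covariances between the parameter and the control variates, and between distinct control variates. Our quadratic forms retain the same two kinds of covariance. Since our gradients are nonlinear, these quantities do not obey a closed recursion.

**Multipliers.** To handle the nonlinearity, we compare a gradient with exponential averages of past points and gradients. The resulting inequalities are of Zames–Falb type [9]. Lessard, Recht and Packard [10] brought such inequalities to optimization. We apply them to each component separately, using its table entry as a random average of its past gradients.

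## 3 SAGA for Composite Finite Sums

We minimize $F=f+g$ over $\mathbb R^d$, where $f=\frac1n\sum_{i=1}^nf_i$.

**A1.** Each $f_i$ is convex with an $L$-Lipschitz gradient. The function $g$ is proper, closed and convex, and $F$ has a minimizer $x_\star$, with value $F_\star$.

**A2.** The average $f$ is $\mu$-strongly convex for some $\mu\in[0,L]$.

Assumption A2 adds nothing when $\mu=0$, in which case we set $\kappa=\infty$.

> **Algorithm 1 (SAGA).** Input: $\gamma>0$ and arbitrary $x_0,y_1^0,\dots,y_n^0\in\mathbb R^d$.
>
> For $k=0,1,\dots$, draw $I_k$ uniformly from $\{1,\dots,n\}$, independently of the past, and set
> $$x_{k+1}=\operatorname{prox}_{\gamma g}\Big(x_k-\gamma\Big\{\nabla f_{I_k}(x_k)-y^k_{I_k}+\frac1n\sum_jy_j^k\Big\}\Big).$$
> Set $y_{I_k}^{k+1}=\nabla f_{I_k}(x_k)$ and keep the other entries.

We write $\mathbb E_k$ for the expectation conditional on $I_0,\dots,I_{k-1}$. We measure the error by
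$$\mathcal E_k=\|x_k-x_\star\|^2+\gamma^2\sum_i\|y_i^k-\nabla f_i(x_\star)\|^2 .$$

Equation (1) is equivalent to $\phi(\tau)=1$, where
$$\phi(s)=\beta s+\frac{s}{1+mqs}.\tag{2}$$
This function satisfies $\phi'\ge\beta$ and decreases with $m$. Hence $\tau=\tau(n,m)$ is unique and increases with $m$. Since $m+1<2n$, we have $\phi(1/q)>1$, so
$$\tau<1/q\le4/3.\tag{3}$$
For $m=1$,
$$\tau(n,1)=\frac{n}{2(n-1)}\Bigg(\sqrt{\frac{10n-9}{2n-1}}-1\Bigg).$$
This is about $0.915$ for $n=2$ and $0.660$ for $n=10$, and it decreases to $(\sqrt5-1)/2$. For fixed $m$ and $n\to\infty$, the limit is $(m-2+\sqrt{m^2+4})/(2m)$, which is about $0.707$ for $m=2$ and $0.910$ for $m=10$.

## 4 Convergence of SAGA below the Threshold

### 4.1 Stochastic expansion

Translate the problem so that $x_\star=0$. Set $s=\gamma L$, $\sigma=n\gamma\mu$, and
$$\psi_i(x)=\gamma\{f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle\},\qquad \chi(x)=n\gamma\{g(x)-g(0)+\langle\nabla f(0),x\rangle\}.$$
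These functions and their conjugates are convex, nonnegative and zero at the origin. Each $\psi_i$ is $s$-smooth. The sum $\psi=\sum_i\psi_i$ is $\sigma$-strongly convex, and $\psi+\chi=n\gamma(F-F_\star)$. We write $u_i^k=\nabla\psi_i(x_k)$.

We start the analysis at $k=1$ and separate the table entries present at that time from later ones. Write
$$\gamma\{y_i^k-\nabla f_i(0)\}=w_i^k+o_i^k,$$
where $w_i^k=0$ if $i\notin\{I_1,\dots,I_{k-1}\}$, and $o_i^k=0$ otherwise. Define
$$W_k=\sum_iw_i^k,\qquad \delta_k=u^k_{I_k}-w^k_{I_k}=W_{k+1}-W_k,\qquad \xi_k=p\sum_io_i^k-o^k_{I_k}.$$
By the optimality condition of the proximal step, there are subgradients $\zeta_k\in\partial\chi(x_k)$, $k\ge1$, with
$$x_{k+1}+p\zeta_{k+1}=x_k-(\delta_k+\xi_k+pW_k).\tag{4}$$
Here $\zeta_1$ is the subgradient produced in the same way by the first step.

For any sequence $(a_k)_{k\ge1}$, a bar denotes its **exponential average**:
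$$\bar a_1=0,\qquad \bar a_{k+1}=\beta\bar a_k+pa_k.$$
Finally, set
$$\hat x_k=x_k+p(\zeta_k-\bar\zeta_k),\qquad e_1=-\hat x_1,\qquad e_{k+1}=\beta e_k+\xi_k,\qquad \xi_k'=\xi_k-pe_k .$$

**Lemma 4.1.** *For all $k\ge1$,*
$$\bar x_k-\hat x_k=W_k+\bar\zeta_k+e_k,\qquad \bar x_k-x_k=W_k+\bar\zeta_{k+1}+e_k.$$

The term $e_k$ carries the initial conditions and vanishes geometrically. When $g=0$, the lemma says that, up to this transient, the table sum is the displacement from the iterate to its own exponential average. Correlations between the table and the iterate thus become correlations between present and past iterates, which convexity can control.

### 4.2 Convergence rates

The main step is to bound $\sum_k\mathbb E\|\delta_k\|^2$. We do this with the following Lyapunov function.

**Proposition 4.2.** *Assume A1, A2 and $\theta:=\gamma L/\tau<1$. There is an adapted integrable sequence $(\Psi_k)_{k\ge1}$ such that*

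1. *$\Psi_1\le2\|\hat x_1\|^2$;*
2. *$\Psi_k\ge-2\|\bar x_k\|\|e_k\|-C_n\|e_k\|^2$, where $C_n$ depends only on $n$;*
3. *$\mathbb E_k\Psi_{k+1}\le\Psi_k-\frac{1-\theta}4\,\mathbb E_k\|\delta_k\|^2+\mathbb E_kR_k$, where*
$$R_k=4\|\delta_k\|\|\xi_k'\|+2\|\xi_k'\|^2+2p\|e_k\|(\|x_k\|+\|\bar x_k\|).$$

Appendix B gives two constructions. For $m>1$, strong convexity limits the displacement $\bar x_k-x_k$. For $m=1$, there may be no curvature to use. We then add the averages $\bar u_i^k$ of the individual gradients to the state, and equation (1) makes the remaining quadratic terms a perfect square.

**Theorem 4.3.** *Assume A1, A2 and $\theta=\gamma L/\tau<1$. For every initialization,*
$$\sup_{k\ge0}\mathbb E\,\mathcal E_k+\sum_{k\ge1}\mathbb E\Big[\gamma\{F(x_k)-F_\star\}+\frac{\gamma^2}n\sum_i\|y_i^k-\nabla f_i(x_\star)\|^2\Big]\lesssim\frac{\mathcal E_0}{(1-\theta)^2}.$$
*Moreover, $x_k$ converges almost surely to a minimizer of $F$.*

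**Corollary 4.4.** *Under the same assumptions, for all $T\ge1$,*
$$\mathbb E\,F\Big(\frac1T\sum_{k=1}^Tx_k\Big)-F_\star\lesssim\frac{\mathcal E_0}{(1-\theta)^2\gamma T}.$$
*Suppose also that $F(x)-F_\star\ge\frac{\mu_F}2\|x-x_\star\|^2$ for all $x$ and some $\mu_F>0$. This holds with $\mu_F=\mu$ when $\mu>0$. Then*
$$\mathbb E\,\mathcal E_k\le N\exp(-k/N)\,\mathcal E_0\qquad\text{for some}\quad N\lesssim\frac{n+1/(\gamma\mu_F)}{(1-\theta)^2}.$$

Both results are proved in Appendix C. At any fixed fraction of the threshold, SAGA therefore needs $\widetilde O(n+\kappa)$ iterations on strongly convex problems. In particular, $\gamma=0.6/L$ is admissible on every problem satisfying A1, with absolute constants in both rates.

## 5 Sharpness of the Threshold

Fix $d\in\{1,\dots,n\}$ and unit vectors $a_1,\dots,a_n\in\mathbb R^d$ with $\sum_ia_ia_i^\top=(n/d)\,\mathrm I$. Such vectors exist. Indeed, by the Schur–Horn theorem, there is a real symmetric $n\times n$ matrix with unit diagonal whose eigenvalues are $n/d$, with multiplicity $d$, and $0$ otherwise. Take it as their Gram matrix. Consider
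$$f_i(x)=\tfrac L2\langle a_i,x\rangle^2,\qquad g=0.\tag{5}$$
Then $F(x)=\frac{L}{2d}\|x\|^2$, so $\kappa=d$ and $m=n/d$.

**Theorem 5.1.** *Run SAGA on (5) from $x_0\ne0$ with a zero table. If $\gamma L=\tau(n,n/d)$, then $\mathbb E\|x_k\|^2$ does not tend to zero. If $\gamma L>\tau(n,n/d)$, then $\limsup_k(\mathbb E\|x_k\|^2)^{1/k}>1$.*

The instance with $d=n$ satisfies A2 for every $\mu\le L/n$. Theorems 4.3 and 5.1 therefore give the following characterization.

**Corollary 5.2.** *Fix $n\ge2$, $L$ and $\mu$, with $\kappa\in[n,\infty]$ or $\kappa$ an integer. Then $\mathbb EF(x_k)\to F_\star$ for all problems satisfying A1 and A2, and for all initializations, if and only if $\gamma L<\tau(n,m)$.*

For non-integer $\kappa<n$, the two theorems place the threshold between $\tau(n,n/\kappa)$ and $\tau(n,n/\lfloor\kappa\rfloor)$.

Growth in expectation could be caused by unlikely trajectories. The next result shows that typical trajectories grow as well when $n$ is large.

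**Proposition 5.3.** *Fix $s\in(\frac{\sqrt5-1}2,1)$. There is $c_0>0$ such that the following holds for all large $n$. Run SAGA on (5) with $d=n$, the canonical basis, $\gamma=s/L$, $x_0=(1,\dots,1)$ and a zero table. Then, for some $k\le n\log n$,*
$$\mathbb P\big(\|x_k\|^2\ge n^{c_0}\|x_0\|^2\big)\ge1-\exp(-4\sqrt n/\log n).$$

Theorem 5.1 and Proposition 5.3 are proved in Appendix D.

## 6 Conclusion

We identified the step sizes for which SAGA converges in expectation on all smooth convex finite sums. The threshold lies strictly above $1/(2L)$, is attained by least squares, and is unaffected by a proximal term. Strong convexity raises it only when $n$ exceeds the condition number.

We have not determined the exact value for non-integer $\kappa<n$, nor the threshold for almost sure convergence at fixed $n$, which may be larger. The factor $(1-\theta)^{-2}$ in the rates is not claimed to be optimal. Our proof uses convex conjugates, so it does not cover general cocoercive operators.

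## References

[1] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

[2] M. Morin, P. Giselsson. Cocoercivity, smoothness and bias in variance-reduced stochastic gradient methods. arXiv:1903.09009.

[3] M. Morin, P. Giselsson. Sampling and update frequencies in proximal variance-reduced stochastic gradient methods. arXiv:2002.05545.

[4] Y. Lei, Z. Wang, X. Yuan. Learning theory of the SVRG: Generalization and convergence analysis. arXiv:2605.28513.

[5] B. Hu, P. Seiler, A. Rantzer. A unified analysis of stochastic optimization methods using jump system theory and quadratic constraints. *COLT*, 2017.

[6] A. Taylor, F. Bach. Stochastic first-order methods: Non-asymptotic and computer-aided analyses via potential functions. *COLT*, 2019.

[7] M. Schmidt, N. Le Roux, F. Bach. Minimizing finite sums with the stochastic average gradient. *Mathematical Programming*, 162, 2017.

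[8] P. Mangold, S. Samsonov, S. Labbi, I. Levin, R. Alami, A. Naumov, E. Moulines. SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning. *NeurIPS*, 2024.

[9] G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 1968.

[10] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26, 2016.

[11] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[12] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

## Appendix A. Technical Lemmas

At any fixed time, all random variables take finitely many values, so integrability is automatic. In Appendices A–C we have $s<\tau$, and hence $s<4/3$ by (3).

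**Proof of Lemma 4.1.** At each $k$, the second identity follows from the first by adding $\hat x_k-x_k=\bar\zeta_{k+1}-\bar\zeta_k$. The first holds at $k=1$ by the choice of $e_1$. Suppose that both hold at time $k$, and write $V_k=\bar x_k-x_k$. By (4), $\hat x_{k+1}=x_k-(\delta_k+\xi_k+pW_k+p\bar\zeta_{k+1})$. Therefore
$$\hat x_{k+1}=x_k-(\delta_k+\xi_k')-pV_k,\qquad \bar x_{k+1}=\bar x_k-pV_k.\tag{6}$$
Subtracting gives $\bar x_{k+1}-\hat x_{k+1}=V_k+\delta_k+\xi_k'=W_{k+1}+\bar\zeta_{k+1}+e_{k+1}$. ∎

**Lemma A.1 (Transient terms).** *We have $\|\hat x_1\|^2\lesssim\mathcal E_0$ and, for $k\ge1$,*
$$\mathbb E\sum_i\|o_i^k\|^2+\mathbb E\|e_k\|^2\lesssim\beta^k\mathcal E_0,\qquad \mathbb E\|\xi_k\|^2+\mathbb E\|\xi_k'\|^2\lesssim p\beta^k\mathcal E_0.$$

*Proof.* Let $v_i=\gamma\{y_i^0-\nabla f_i(0)\}$. Then $\hat x_1=x_0-(u^0_{I_0}-v_{I_0}+p\sum_iv_i)$, and $\|u^0_{I_0}\|\le s\|x_0\|$. Hence $\|\hat x_1\|^2+\sum_i\|o_i^1\|^2\lesssim\mathcal E_0$.

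An entry survives from time $1$ to time $k$ with probability $\beta^{k-1}\le2\beta^k$, which gives the bound on $o_i^k$. Next, $\mathbb E_k\xi_k=0$ and $\mathbb E_k\|\xi_k\|^2\le p\sum_i\|o_i^k\|^2$. Thus $\mathbb E\|\xi_k\|^2\le Cp\beta^k\mathcal E_0$ for an absolute constant $C$.

We also have $\mathbb E\|e_{k+1}\|^2=\beta^2\mathbb E\|e_k\|^2+\mathbb E\|\xi_k\|^2$. The bound $\mathbb E\|e_k\|^2\le C'\beta^k\mathcal E_0$ follows by induction, for any $C'\ge2C$ such that it holds at $k=1$. Finally, $\mathbb E\|\xi'_k\|^2=\mathbb E\|\xi_k\|^2+p^2\mathbb E\|e_k\|^2$. ∎

For weights $\lambda=(\lambda_1,\lambda_2,\lambda_3,\lambda_4)$ with sum $\Lambda$, define
$$B_\lambda(x,z;u,w)=\Lambda\langle x,u\rangle-\lambda_2\langle x,w\rangle-\lambda_3\langle z,u\rangle-\lambda_4\langle z,w\rangle.$$
This form is linear in $(x,z)$ and in $(u,w)$.

**Lemma A.2 (Multiplier inequality).** *Let $h$ be proper, closed and $\alpha$-strongly convex, with $\alpha\ge0$ and $h\ge h(0)=0$. Let $r\in\partial h(u)$, $w\in\operatorname{dom}h$ and $z\in\operatorname{dom}h^*$. If all weights are nonnegative, then*
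$$B_\lambda(r,z;u,w)\ge(\lambda_2+\lambda_4)\{h(u)-h(w)\}+(\lambda_3+\lambda_4)\{h^*(r)-h^*(z)\}+\frac{\lambda_2\alpha}2\|u-w\|^2.$$

*Proof.* We have $\langle r,u\rangle=h(u)+h^*(r)\ge0$. Strong convexity and the Fenchel–Young inequality give
$$\begin{aligned}
\langle r,u\rangle-\langle r,w\rangle&\ge h(u)-h(w)+\tfrac\alpha2\|u-w\|^2,\\
\langle r,u\rangle-\langle z,u\rangle&\ge h^*(r)-h^*(z),\\
\langle r,u\rangle-\langle z,w\rangle&\ge h(u)-h(w)+h^*(r)-h^*(z).
\end{aligned}$$
Add the four inequalities with weights $\lambda_1,\dots,\lambda_4$. ∎

To nonnegative weights $\lambda$ we associate the quadratic form
$$Q(x,z)=a\|x\|^2-b\|z\|^2+c\|z-x\|^2,$$
$$a=\frac{\lambda_1+\lambda_2+\lambda_4}2,\qquad b=\frac{\lambda_2+\lambda_4}2,\qquad c=\frac{\lambda_3}2-pa.$$
We also set
$$K=a+c=\frac{\lambda_3}2+\beta a,\qquad \rho=\lambda_2-\lambda_3+\frac{p\lambda_1}2,\qquad \nu=p(\lambda_1+\lambda_2-\lambda_3),$$
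$$\lambda'=(\lambda_1,\ \beta\lambda_2+p\lambda_3,\ \lambda_3-\nu,\ \lambda_4+\nu).$$

**Lemma A.3.** *For all vectors $x,z,D$, with $V=z-x$,*
$$Q(x-D-pV,\,z-pV)-Q(x,z)=K\|D\|^2-B_\lambda(x,z;D+pV,pV)+p\rho\|V\|^2.$$

*Proof.* Expanding the squares, the left side equals
$$K\|D\|^2+\langle D,-2ax+2(pa+c)V\rangle+p\langle V,-2ax+2bz+p(a-b)V\rangle.$$
The second term is $-\langle D,\Lambda x-\lambda_3z\rangle$. The third is $-p\lambda_1\langle V,x\rangle+p(\lambda_2+\lambda_4+p\lambda_1/2)\|V\|^2$. On the other hand,
$$B_\lambda(x,z;D+pV,pV)=\langle D,\Lambda x-\lambda_3z\rangle+p\lambda_1\langle V,x\rangle-p(\lambda_3+\lambda_4)\|V\|^2 .$$
Comparing the two expressions proves the identity. ∎

**Lemma A.4 (One-step progress).** *Suppose that $\lambda$ and $\lambda'$ are nonnegative, and that $K,\lambda_2,\lambda_4\le2$. Define*
$$\Phi_k=Q(\hat x_k,\bar x_k)+(\lambda_2'+\lambda_4')\,\chi^*(\bar\zeta_k)+(\lambda_3+\lambda_4)\,\chi(\bar x_k).$$
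*Then $\Phi_1=K\|\hat x_1\|^2$ and*
$$\mathbb E_k\Phi_{k+1}\le\Phi_k+K\,\mathbb E_k\|\delta_k\|^2-p\sum_iB_\lambda(x_k,\bar x_k;u_i^k,w_i^k)+p\rho\|\bar x_k-x_k\|^2+\mathbb E_kR_k.$$

*Proof.* The averages $\bar x_k$ and $\bar\zeta_k$ are convex combinations of zero and past values, so $\Phi_k$ is finite. The value of $\Phi_1$ is immediate. We drop the index $k$ and write $\omega=\bar\zeta_{k+1}=\beta\bar\zeta+p\zeta$.

*Gradient step.* By (6), Lemma A.3 applies with $z=\bar x$ and $D=\delta+\xi'$. Lemma 4.1 gives
$$pV=p(W+\omega+e),\qquad \mathbb E_kD+pV=p\Big(\sum_iu_i+\omega\Big).$$
Consequently,
$$\begin{aligned}
\mathbb E_kQ(\hat x_{k+1},\bar x_{k+1})={}&Q(x,\bar x)+K\mathbb E_k\|\delta\|^2-p\sum_iB_\lambda(x,\bar x;u_i,w_i)-pB_\lambda(x,\bar x;\omega,\omega)+p\rho\|V\|^2\\
&+K\,\mathbb E_k\big[2\langle\delta,\xi'\rangle+\|\xi'\|^2\big]+p\langle e,\lambda_2x+\lambda_4\bar x\rangle .
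\end{aligned}$$
The second line is at most $\mathbb E_kR_k$.

*Proximal step.* Since $K\ge0$, the form $Q$ is convex in its first argument. As $\hat x-x=p(\zeta-\bar\zeta)$,
$$Q(x,\bar x)\le Q(\hat x,\bar x)-p\langle2Kx-2c\bar x,\zeta-\bar\zeta\rangle.$$
The terms that involve $\zeta$ combine as
$$\langle2Kx-2c\bar x,\zeta-\bar\zeta\rangle+B_\lambda(x,\bar x;\omega,\omega)=B_{\lambda'}(x,\bar x;\zeta,\bar\zeta).$$
Indeed, on the left side, the coefficients of $\langle x,\bar\zeta\rangle$, $\langle\bar x,\zeta\rangle$ and $\langle\bar x,\bar\zeta\rangle$ are respectively
$$\beta(\Lambda-\lambda_2)-2K=-\lambda_2',\qquad -2c-p(\lambda_3+\lambda_4)=-\lambda_3',\qquad 2c-\beta(\lambda_3+\lambda_4)=-\lambda_4'.$$
On each side, the four coefficients sum to $\lambda_1$, so those of $\langle x,\zeta\rangle$ agree too.

Now apply Lemma A.2 with $h=\chi^*$ and $x\in\partial\chi^*(\zeta)$. Convexity of $\chi^*$ and $\chi$, together with $\lambda_3'+\lambda_4'=\lambda_3+\lambda_4$, gives
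$$pB_{\lambda'}(x,\bar x;\zeta,\bar\zeta)\ge(\lambda_2'+\lambda_4')\{\chi^*(\bar\zeta_{k+1})-\chi^*(\bar\zeta_k)\}+(\lambda_3+\lambda_4)\{\chi(\bar x_{k+1})-\chi(\bar x_k)\}.$$
Combining the displays proves the lemma. ∎

## Appendix B. Proof of Proposition 4.2

We use two facts repeatedly. First, $\mathbb E_k\|\delta_k\|^2=p\sum_i\|u_i^k-w_i^k\|^2$. Second, any function $h$ that is finite at $u_i^k$ and $w_i^k$ satisfies
$$\mathbb E_kh(w_i^{k+1})-h(w_i^k)=p\{h(u_i^k)-h(w_i^k)\}.\tag{7}$$
We omit the index $k$ where possible and write $\hat V=\bar x-\hat x=W+\bar\zeta+e$.

### B.1 The case $m=1$

**Choice of weights.** Set $t=q\tau$. Equation (1) reads $t(1+\beta\tau)=1$, and $\tau+\beta\tau=2t$. Hence
$$t\beta\tau=1-t,\qquad t\tau=2t^2+t-1=(1+t)(2t-1),\qquad pt\tau/2=t^2+t-1.\tag{8}$$
The conditions $0<p\le1/2$ give $t^2+t>1$ and $2t^2+3t\le3$. Thus $0.6<t<0.7$, and $\tau=t/q<1$. Choose
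$$\lambda=(2t^2+t-1,\ \ 2-t-t^2,\ \ 1,\ \ 2t).$$
Using (8), we find
$$a=\frac{(1+t)^2}2,\qquad b=\frac{(1+t)(2-t)}2,\qquad \Lambda=(1+t)^2+1,\qquad \rho=0,\qquad \nu=pt^2,$$
$$\tau K=\frac\tau2+\beta\tau a=\frac{(1+t)(2t-1)+(1-t)(1+t)^2}{2t}=b.$$
Moreover, $0.8<\lambda_2<1$ and $K\le\frac12+a<2$, so Lemma A.4 applies.

**The square.** Let $A=3t(1+t)/2$. For all vectors $u,w,v$,
$$b\|u-w\|^2-B_\lambda(u,v;u,w)+A(\|u\|^2-\|w\|^2)+\langle v,u-v\rangle+\frac p2\|u-v\|^2=-q\|v-u-\tau w\|^2.\tag{9}$$
To verify (9), compare the six coefficients.

| Term | Coefficient on the left | Value |
|---|---|---|
| $\langle u,u\rangle$ | $b-\Lambda+A+p/2$ | $-q$ |
| $\langle v,v\rangle$ | $-1+p/2$ | $-q$ |
| $\langle w,w\rangle$ | $b-A=-(1+t)(2t-1)$ | $-q\tau^2$ |
| $\langle u,v\rangle$ | $\lambda_3+1-p$ | $2q$ |
| $\langle u,w\rangle$ | $-2b+\lambda_2=-2t$ | $-2q\tau$ |
| $\langle v,w\rangle$ | $\lambda_4=2t$ | $2q\tau$ |

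**The Lyapunov function.** Define
$$h_i=\psi_i^*-\frac{\|\cdot\|^2}{2\tau},\qquad r_i^k=x_k-\frac{u_i^k}\tau .$$
Since $\psi_i^*$ is $(1/s)$-strongly convex, $h_i$ is $\alpha$-strongly convex with $\alpha=1/s-1/\tau\ge1-\theta$. Both $h_i$ and $h_i^*$ are nonnegative and vanish at zero, and $r_i^k\in\partial h_i(u_i^k)$. Set
$$\Psi_k=\Phi_k+\sum_i\Big[\frac A\tau\|w_i^k\|^2+\frac1{2\tau}\|\bar u_i^k\|^2+(\lambda_2+\lambda_4)h_i(w_i^k)+(\lambda_3+\lambda_4)h_i^*(\bar r_i^k)\Big].$$
The sum is finite, because $w_i^k$ is zero or a past $u_i$, and $\bar r_i^k$ is a convex combination of zero and past $r_i$. It vanishes at $k=1$, which proves item 1.

**Decrease.** By linearity,
$$B_\lambda(x,\bar x;u_i,w_i)=\tau^{-1}B_\lambda(u_i,\bar u_i;u_i,w_i)+B_\lambda(r_i,\bar r_i;u_i,w_i).$$
Insert this into Lemma A.4, with $K=b/\tau$ and $\rho=0$.

The conditional increment of $A\|w_i\|^2+\frac12\|\bar u_i\|^2$ equals
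$$p\Big[A(\|u_i\|^2-\|w_i\|^2)+\langle\bar u_i,u_i-\bar u_i\rangle+\frac p2\|u_i-\bar u_i\|^2\Big].$$
By (9) with $v=\bar u_i$, the quadratic terms for component $i$ therefore add up to $-\frac{pq}\tau\|\bar u_i-u_i-\tau w_i\|^2\le0$.

By Lemma A.2, (7) and convexity of $h_i^*$, the conditional increment of $(\lambda_2+\lambda_4)h_i(w_i)+(\lambda_3+\lambda_4)h_i^*(\bar r_i)$ is at most
$$pB_\lambda(r_i,\bar r_i;u_i,w_i)-\frac{p\lambda_2\alpha}2\|u_i-w_i\|^2.$$
Summing over $i$ gives
$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\frac{\lambda_2\alpha}2\,\mathbb E_k\|\delta_k\|^2+\mathbb E_kR_k.$$
Since $\lambda_2\alpha/2\ge(1-\theta)/4$, item 3 follows.

**Lower bound.** In $\Psi_k$, the nonnegative functions $h_i,h_i^*,\chi^*,\chi$ all have weight at least $1+t$. Indeed,
$$\lambda_2'+\lambda_4'\ge\lambda_2+\lambda_4=2+t-t^2,\qquad \lambda_3+\lambda_4=1+2t.$$
By Fenchel–Young, their total contribution is at least
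$$(1+t)\Big[\sum_i\langle\bar r_i,w_i\rangle+\langle\bar x,\bar\zeta\rangle\Big]=(1+t)\Big[\langle\bar x,\hat V-e\rangle-\frac1\tau\sum_i\langle\bar u_i,w_i\rangle\Big].$$
Since $2A\ge(1+t)^2$, we have $A\|w_i\|^2-(1+t)\langle\bar u_i,w_i\rangle+\frac12\|\bar u_i\|^2\ge0$. Thus
$$\Psi_k\ge Q(\hat x,\bar x)+(1+t)\langle\bar x,\hat V\rangle-(1+t)\langle\bar x,e\rangle.$$
Substitute $\bar x=\hat x+\hat V$, $c=b/\tau-a$ and $a+b=3(1+t)/2$. The first two terms become
$$\frac{t\tau}2\|\hat x\|^2-(1-t^2)\langle\hat x,\hat V\rangle+\frac{(1+t)(2-t-\tau)}{2\tau}\|\hat V\|^2 .$$
This form is nonnegative, because (8) and $t<0.7$ give
$$t(1+t)(2-t-\tau)-(1-t^2)^2=t(1+t)(2-2t-t^2)>0.$$
Hence $\Psi_k\ge-2\|\bar x\|\|e\|$, which is item 2.

### B.2 The case $m>1$

**Choice of weights.** Here $\sigma=ms$. Set $\eta=1/(1+q\sigma)$ and $\lambda=(0,1,\eta,0)$. Then
$$a=b=\tfrac12,\qquad K=\frac{\beta+\eta}2=\frac{\phi(s)}{2s},\qquad \rho=1-\eta=\eta q\sigma,\tag{10}$$
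$$\lambda'=\big(0,\ \beta+p\eta,\ \eta(1-pq\sigma),\ p(1-\eta)\big).$$
By (3), $pq\sigma\le qs<1$. Hence $\lambda'$ is nonnegative and Lemma A.4 applies. Note that $\lambda_2'+\lambda_4'=1$. Define
$$\Psi_k=\Phi_k+\sum_i\psi_i^*(w_i^k)+\eta\,\psi(\bar x_k).$$
Item 1 holds as before.

**Decrease.** We have $B_\lambda(x,\bar x;u_i,w_i)=\langle x,u_i-w_i\rangle+\eta\langle u_i,x-\bar x\rangle$. Strong convexity of $\psi_i^*$ gives
$$\langle x,u_i-w_i\rangle\ge\psi_i^*(u_i)-\psi_i^*(w_i)+\frac1{2s}\|u_i-w_i\|^2.$$
Using strong convexity of $\psi$ twice, with $\bar x_{k+1}=\beta\bar x+px$, we get
$$\begin{aligned}
p\sum_i\langle u_i,x-\bar x\rangle&\ge p\{\psi(x)-\psi(\bar x)\}+\frac{p\sigma}2\|x-\bar x\|^2\\
&\ge\psi(\bar x_{k+1})-\psi(\bar x)+pq\sigma\|x-\bar x\|^2.
\end{aligned}$$
After multiplication by $\eta$, the last term cancels $p\rho\|x-\bar x\|^2$ in Lemma A.4. With (7) and (10), we obtain
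$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\frac{1-\phi(s)}{2s}\,\mathbb E_k\|\delta_k\|^2+\mathbb E_kR_k.$$
Since $1-\phi(s)\ge\beta(\tau-s)\ge s(1-\theta)/2$, item 3 follows.

**Lower bound.** Here $Q(\hat x,\bar x)=-\langle\bar x,\hat V\rangle+K\|\hat V\|^2$. Let $\Gamma=\psi+\chi$ and $Y=W+\bar\zeta=\hat V-e$. The definition of the conjugate gives
$$\sum_i\psi_i^*(w_i)+\chi^*(\bar\zeta)\ge\Gamma^*(Y),\qquad \eta\Gamma(\bar x)-\langle\bar x,Y\rangle\ge-\eta\Gamma^*(Y/\eta).$$
Since $\Gamma$ is $\sigma$-strongly convex, the function $\Gamma^*-\|\cdot\|^2/(2\sigma)$ is concave. It vanishes at zero. Applying concavity at $Y=\eta(Y/\eta)+(1-\eta)0$ yields
$$\Gamma^*(Y)-\eta\Gamma^*(Y/\eta)\ge-\frac{1/\eta-1}{2\sigma}\|Y\|^2=-\frac q2\|Y\|^2.$$
Therefore
$$\Psi_k\ge K\|\hat V\|^2-\frac q2\|\hat V-e\|^2-\langle\bar x,e\rangle.$$
As $q\sigma<n$, we have $2K-q=\eta-\frac p2>\frac1{n+1}-\frac1{2n}>0$. Minimizing the first two terms over $\hat V$ proves item 2. ∎

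## Appendix C. Proofs of Theorem 4.3 and Corollary 4.4

**Distance recursion.** Let $G_k=\sum_iu_i^k$. Cocoercivity gives
$$\|pG_k\|^2\le p\sum_i\|u_i^k\|^2\le sp\langle G_k,x_k\rangle.$$
The vector $\delta_k+\xi_k+pW_k$ has conditional mean $pG_k$ and conditional variance at most $\mathbb E_k\|\delta_k+\xi_k\|^2$. Squaring (4) and using $s\le4/3$, we get
$$\mathbb E_k\big[\|x_{k+1}\|^2+2p\langle\zeta_{k+1},x_{k+1}\rangle\big]\le\|x_k\|^2-\frac{2p}3\langle G_k,x_k\rangle+\mathbb E_k\|\delta_k+\xi_k\|^2.\tag{11}$$
Both inner products are nonnegative, and $\|x_1\|^2+2p\langle\zeta_1,x_1\rangle\le\|\hat x_1\|^2$. Set $J_T=\sum_{k=1}^T\mathbb E\|\delta_k\|^2$. Summing (11) and applying Lemma A.1 gives
$$\max_{1\le k\le T+1}\mathbb E\|x_k\|^2+p\sum_{k=1}^T\mathbb E\langle G_k+\zeta_k,x_k\rangle\lesssim\mathcal E_0+J_T.\tag{12}$$
By convexity, $\mathbb E\|\bar x_k\|^2\lesssim\mathcal E_0+J_T$ for $k\le T+1$ as well.

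**Bound on the fluctuations.** We have $\sum_kp\beta^{k/2}\le2$. Lemma A.1, (12) and the Cauchy–Schwarz inequality give
$$\sum_{k=1}^T\mathbb ER_k+\mathbb E\big[\|\bar x_{T+1}\|\|e_{T+1}\|\big]\lesssim\mathcal E_0+\sqrt{\mathcal E_0J_T}.$$
Sum item 3 of Proposition 4.2 over $k\le T$, and use items 1 and 2. This yields
$$(1-\theta)J_T\lesssim\mathcal E_0+\sqrt{\mathcal E_0J_T}+C_n\beta^T\mathcal E_0.$$
For all large $T$ we have $C_n\beta^T\le1$, and then $J_T\lesssim\mathcal E_0/(1-\theta)^2$. Since $J_T$ is nondecreasing, this bound holds for every $T$, with an absolute constant.

**Proof of Theorem 4.3.** Insert the bound on $J_T$ into (12). This controls $\sup_k\mathbb E\|x_k\|^2$. It also controls the sum of the objective gaps, because
$$p\langle G_k+\zeta_k,x_k\rangle\ge p(\psi+\chi)(x_k)=\gamma\{F(x_k)-F_\star\}.$$
For the table, let $P_k=\mathbb E\sum_i\|w_i^k\|^2$ and $U_k=\mathbb E\sum_i\|u_i^k\|^2\le s\,\mathbb E\langle G_k,x_k\rangle$. By (7), $P_{k+1}=\beta P_k+pU_k$, with $P_1=0$. Hence both $\sup_kP_k$ and $p\sum_kP_k$ are at most
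$$p\sum_kU_k\lesssim\mathcal E_0/(1-\theta)^2.$$
Lemma A.1 handles the entries $o_i^k$. This proves the stated inequality.

For almost sure convergence, we use the following result [11]. If $Z_k,\varepsilon_k\ge0$ are adapted, $\mathbb E_kZ_{k+1}\le Z_k+\varepsilon_k$ and $\sum_k\mathbb E\varepsilon_k<\infty$, then $Z_k$ converges almost surely to a finite limit. By (11), it applies to $Z_k=\|x_k-x_\star\|^2$ for each minimizer $x_\star$.

Almost surely, these distances converge for all $x_\star$ in a countable dense set of minimizers, and hence for every minimizer. Also $F(x_k)\to F_\star$ almost surely, since the expected gaps are summable. The sequence $(x_k)$ is bounded, and by lower semicontinuity it has a cluster point that minimizes $F$. The distance to this point converges, so it converges to zero. ∎

**Proof of Corollary 4.4.** The first claim follows from Jensen's inequality. Under the growth condition, Theorem 4.3 gives $\sum_{k\ge0}\mathbb E\,\mathcal E_k\le N\mathcal E_0$ for every initialization, with $N\ge1$ of the stated order. By the Markov property, $S_k=\sum_{j\ge k}\mathbb E\,\mathcal E_j$ satisfies $S_k\le N\,\mathbb E\,\mathcal E_k$. Thus $S_{k+1}\le(1-1/N)S_k$, and
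$$\mathbb E\,\mathcal E_k\le S_k\le N(1-1/N)^k\mathcal E_0.\qquad∎$$

## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 5.1

In this subsection, let $w_i^k=\gamma y_i^k$ and $u_i^k=s\,a_ia_i^\top x_k$ for $k\ge0$. Both vectors lie in the span of $a_i$. Define $W_k$ and $\delta_k$ from them as before, and set $z_k=x_k+W_k$. Then
$$x_{k+1}=x_k-\delta_k-pW_k,\qquad z_{k+1}=z_k-pW_k,\qquad \sum_iu_i^k=\sigma x_k,\quad\text{where }\sigma=ms.$$
Take $\lambda=(0,1,\eta,0)$ with $\eta=1/(1+q\sigma)$. Lemma A.3 and (10) are algebraic identities, valid for every $s>0$. Define
$$\Psi_k=Q(x_k,z_k)+\frac1{2s}\sum_i\|w_i^k\|^2+\frac{\eta\sigma}2\|z_k\|^2 .$$
On this instance, the two convexity inequalities of Appendix B.2 become equalities:
$$\langle x,u_i-w_i\rangle=\frac1s\langle u_i,u_i-w_i\rangle=\frac{\|u_i\|^2-\|w_i\|^2+\|u_i-w_i\|^2}{2s},$$
$$p\sigma\langle x_k,x_k-z_k\rangle=\frac\sigma2\big(\|z_{k+1}\|^2-\|z_k\|^2\big)+pq\sigma\|W_k\|^2 .$$
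Lemma A.3, with $D=\delta_k$ and $V=W_k$, therefore gives
$$\mathbb E_k\Psi_{k+1}=\Psi_k+\frac{\phi(s)-1}{2s}\,\mathbb E_k\|\delta_k\|^2,\qquad \Psi_0=\frac{\eta\sigma}2\|x_0\|^2>0.\tag{13}$$
Since $\Psi_k$ is a quadratic form in the state, $\Psi_k\le C_1\mathcal E_k$ for a constant $C_1>0$ that depends on the instance and on $s$. Writing $X_k=\mathbb E\|x_k\|^2$, we also have, by (7),
$$\mathbb E\,\mathcal E_k=X_k+ms^2\sum_{j<k}p\beta^{k-1-j}X_j.\tag{14}$$

**The case $s=\tau$.** By (13), $\mathbb E\,\mathcal E_k\ge\Psi_0/C_1$ for all $k$. By (14), $X_k$ cannot tend to zero.

**The case $s>\tau$.** The quantity $\mathbb E_k[\|\delta_k\|^2+\|\delta_{k+1}\|^2]$ is a quadratic form in the state at time $k$. We claim that it is positive definite.

Suppose that it vanishes. Then $w_i^k=u_i^k$ for all $i$, so the table does not change and $x_{k+1}=(1-p\sigma)x_k$. Likewise, $u_i^{k+1}=w_i^{k+1}=u_i^k$ for all $i$. Summing over $i$ gives $x_{k+1}=x_k$. Hence $x_k=0$ and all $w_i^k=0$, which proves the claim.

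This form therefore dominates a positive multiple of $\Psi_k$. By (13), $\mathbb E\Psi_{k+2}\ge(1+c_1)\mathbb E\Psi_k$ for some $c_1>0$. By (14), $\max_{j\le k}X_j$ grows exponentially, so $\limsup_kX_k^{1/k}>1$. ∎

### D.2 Proof of Proposition 5.3

**Second moments.** Let $x$ be the $i$-th coordinate of the iterate, and let $Lv$ be the only possibly nonzero coordinate of $y_i$. Put $r=\beta s$. One step maps $(x,v)$ to $((1-s)x+rv,\ x)$ if $I_k=i$, and to $(x-spv,\ v)$ otherwise. The moments $X=\mathbb Ex^2$, $Z=\mathbb Exv$ and $P=\mathbb Ev^2$ start from $(1,0,0)$ and satisfy
$$\begin{aligned}
X_{k+1}&=X_k+ps\{(s-2)X_k-2rZ_k+rP_k\},\\
Z_{k+1}&=Z_k+p\{(1-s)X_k-(1-r)Z_k-rP_k\},\\
P_{k+1}&=P_k+p(X_k-P_k).
\end{aligned}$$
Let $\Delta=qs(1+r)-1$. As $n\to\infty$, it tends to $s^2+s-1>0$, so we may assume that it is positive. Define
$$H_k=(1-r)X_k-2srZ_k+s\{r(1+r)-\Delta\}P_k.$$
Substitution, using $s+r=2qs$, gives
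$$H_{k+1}=H_k+ps\Delta(X_k+P_k).$$
Moreover, $H_0\ge1-s$, $H_k\le3(X_k+P_k)$ and $P_k\le\max_{j\le k}X_j$. Hence, for $T=\lfloor(n\log n)/8\rfloor$,
$$\max_{k\le T}X_k\ge\frac{1-s}6\Big(1+\frac{ps\Delta}3\Big)^T\ge n^{c_0}+1.$$
The last inequality holds for all large $n$, with some $c_0>0$ that depends only on $s$. Fix $k\le T$ attaining the maximum.

**Concentration.** The variable $M=\|x_k\|^2/\|x_0\|^2$ has mean $X_k$. Since $s<1$, each step multiplies $\max(|x|,|v|)$ by at most $1+p$. Every squared coordinate is thus at most $(1+p)^{2T}\le n^{1/4}$.

Changing one of the indices $I_0,\dots,I_{k-1}$ affects at most two coordinates, so it changes $M$ by at most $\ell=2n^{-3/4}$. For a function of at most $T$ independent variables with this property, the bounded differences inequality [12] gives
$$\mathbb P(M\le\mathbb EM-1)\le\exp\big(-2/(T\ell^2)\big)\le\exp(-4\sqrt n/\log n).\qquad∎$$
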